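\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\env}{\mathcal{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cu}[1]{\textup{curr}^{[#1]}}
\newcommand{\nx}[1]{\textup{next}^{[#1]}}
\newcommand{\pv}[1]{\textup{prev}^{[#1]}}
\newcommand{\tm}{t_{\max}}
\newcommand{\etspa}{\textsc{ETSP Assignment}\xspace}
\newcommand{\remend}{\unskip\hfill$\bullet$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Target assignment for robotic networks:\\
a short proof of the Smith--Bullo time bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $n$ mobile agents with communication range $r$ must occupy $n$
known targets in a $d$-dimensional cube of side $\ell$. The dimension, the
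range, the speed and the maximum delay between communication rounds are
fixed. Smith and Bullo showed that, if the delay is small, their \etspa
algorithm finishes in time $O(n^{(d-1)/d}\ell+n)$. They also showed that,
for $\ell\geq(1+\epsilon)rn^{1/d}$, it is asymptotically optimal in the
worst case within a class of deterministic algorithms, in which an agent
standing on its target leaves only after losing a conflict. We give a
short, self-contained proof of this theorem. Correctness and the upper
bound come from one induction along the tour, cut open at an unassigned
target. The lower bound comes from an exchange argument. The proof allows
any fixed bound on the delay, and for optimality it needs only
$\ell>rn^{1/d}$.
\end{abstract}

\section{Introduction}

Suppose that $n$ robots are scattered in the cube $[0,\ell]^d$, and that
each carries a map of the same $n$ targets. The robots travel at speed at
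most $v$. They communicate in rounds at most $\tm$ apart, and only over
distances up to $r$. The \emph{target assignment problem} asks for a
distributed rule that brings one robot to rest on each target.

With global information this is a bipartite matching problem, which can be
solved by Kuhn's Hungarian method \cite{Kuhn}. Smith and Bullo \cite{SB07}
studied the case in which the communication graph need never be connected.
In their \etspa algorithm the agents order the targets along a common
Euclidean traveling salesperson (ETSP) tour, and an agent that loses a
conflict over a target advances along this tour. Their main result
\cite[Theorem~5.6]{SB07} assumes $\tm<r/v$ and has two parts. The
algorithm finishes in time $O(n^{(d-1)/d}\ell+n)$. If also
$\ell\geq(1+\epsilon)rn^{1/d}$, then its worst-case time is
$\Theta(n^{(d-1)/d}\ell)$, which is optimal in the class of
\emph{assignment-based motion} algorithms.

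The same authors later treated monotonic algorithms, dense environments
and limited sensing \cite{SB09}. Yu, Chung and Voulgaris \cite{YCV}
studied the total distance traveled in place of the completion time. A
discrete relative is the dispersion problem of Augustine and Moses
\cite{AM}, whose robots settle on a ring by walking around it until they
find a free node.

In this paper we give a simpler proof of the theorem of Smith and Bullo,
for their algorithm without modification. The upper bound in \cite{SB07}
is reached in five steps: a lemma that conflicts occur in finite time, a
list of invariants, a correctness proof that tracks information along a
chain of losing agents, a lemma that an agent which has waited long enough
is never displaced, and an estimate of one agent's journey. We keep two of
the invariants, with a short proof, and replace the other four steps by a
single induction. The idea is to give each \emph{target} a deadline and
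to ignore which agent ends up there. Displacements then do not matter, and
the hypothesis $\tm<r/v$ disappears. We know of no simpler proof, although
our step-by-step comparison is with \cite{SB07} only.

Several ingredients are borrowed. The two invariants, and the lattice with
one vacant target used for the lower bound, are from \cite{SB07}. Cutting
a ring at an empty place is the device in Pollak's treatment (see
\cite{Riordan}) of the parking problem of Konheim and Weiss \cite{KW}.
Comparing two executions that an agent cannot tell apart is standard in
distributed computing \cite{Lynch}. Every fact that we use is proved here.

Sections~\ref{sec:background} and~\ref{sec:problem} give the background
and the model. In Section~\ref{sec:lower} we prove the lower bound for
assignment-based motion when $\ell>rn^{1/d}$. In Section~\ref{sec:etspa}
we prove the upper bound and deduce the main result,
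Theorem~\ref{thm:main}.

\section{Background}
\label{sec:background}

In this section we fix notation and bound the length of a shortest tour.

\subsection{Notation}

The environment is $\env=[0,\ell]^d$, where $d\geq1$ and $\ell=\ell(n)>0$.
Its diameter in the Euclidean norm $\|\cdot\|$ is $D=\sqrt d\,\ell$. The
symbols $O$, $\Omega$ and $\Theta$ refer to $n\to\infty$ with $d$, $r$,
$v$ and $\tm$ fixed.

\subsection{The Euclidean traveling salesperson problem}

The following estimate is classical, and so is its proof by sweeping the
cube; see Few \cite{Few}.

\begin{lemma}[Tour length]
\label{lem:tour}
Any $n$ points of $\env$ lie on a closed path of length
$O(n^{(d-1)/d}\ell)$.
\end{lemma}
\begin{proof}
Let $m=\lceil n^{1/d}\rceil$ and cut $\env$ into $m^d$ cells of side
$\ell/m$. Walk through their centers in a snake order, so that consecutive
cells share a face. From each center make a round trip to each point in
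its cell, and at the end return to the start. The length is at most
$m^{d-1}\ell+nD/m+D$.
\end{proof}

\section{Problem formulation}
\label{sec:problem}

We use the model of \cite{SB07}. There are $n$ agents, with identifiers
$1,\ldots,n$, and $n$ distinct targets $\q_1,\ldots,\q_n\in\env$, known to
all of them. Agent $i$ has position $\p^{[i]}(t)\in\env$ and speed at most
$v>0$.

Messages are exchanged in instantaneous rounds, in which two agents hear
each other exactly when they are at most $r>0$ apart. The times of the
rounds have no accumulation point, and every interval $(t,t+\tm]$ with
$t\geq0$ contains one. The state ``at time $t$'' is the state after any
round held at $t$.

The \emph{completion time} of an execution is the earliest time from which
the agents rest forever on distinct targets, or $\infty$ if there is none.
The \emph{time complexity} of an algorithm is the supremum of its
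completion times over all target positions and initial agent positions.
All bounds below hold for every schedule of rounds as above.

\section{Assignment-based algorithms and their lower bound}
\label{sec:lower}

In this section we recall the class of algorithms from \cite{SB07} and
show that each of them can be forced to search a whole lattice.

\subsection{The assignment-based motion class}

Algorithms in this class are deterministic. The motion and messages of an
agent are determined by its identifier, its initial position, the targets,
and the times and received messages of the rounds so far.

\paragraph*{Initialization}
Agent $i$ selects a nearest target as its \emph{current target}, with
index $\cu{i}$. We say that it \emph{holds} this target. A target is
\emph{assigned} if some agent holds it.

\paragraph*{Motion}
Each agent travels straight to its current target at speed $v$ and waits
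there.

\paragraph*{Communication}
At the start of a round, rank all agents by the distance to their current
targets. A smaller distance ranks higher, and ties go to the larger
identifier. Two agents that hear each other and hold the same target are
in \emph{conflict}, and the higher-ranked one \emph{wins}. The loser
removes that target from its list and selects one that it has not removed.
Messages may also lead an agent to remove targets assigned to others. An
agent standing on its current target keeps it until it loses a conflict.
(This last property is implicit in the description of the class in
\cite{SB07}, and is used in the proof of Theorem~4.2 there.)

\subsection{Lower bound on time complexity}

The proof in \cite{SB07} asserts that the vacant target can be made the
last one found. We obtain this by choosing a worst placement and moving
one agent.

\begin{theorem}[Lower bound]
\label{thm:lower}
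Suppose that $\delta:=\ell/n^{1/d}>r$. Then every assignment-based motion
algorithm has time complexity at least $(3^{-d}n-1)\delta/v$.
\end{theorem}
\begin{proof}
The cube contains $(\lfloor n^{1/d}\rfloor+1)^d\geq n$ points of the
lattice $\delta\mathbb{Z}^d$. Take $n$ of them as targets, and fix an
initial position for agent~$1$. A \emph{placement} starts agents
$2,\ldots,n$ on distinct targets, leaving one vacant. These agents never
move, since they hear no one but agent~$1$ and they outrank it. So
agent~$1$ must fill the vacancy.

Say that agent~$1$ \emph{sees} a target when it is within distance $r$ of
it, and let $\theta$ be the first time it sees the vacant one. The
completion time is at least $\theta$. Among the finitely many placements,
choose one that maximizes $\theta$. We may assume $\theta<\infty$.

We claim that agent~$1$ sees every target during $[0,\theta]$. Suppose it
misses $\q$. Form a new placement by moving the occupant of $\q$ to the
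vacancy. By induction on the rounds before $\theta$, the moved agent is out
of everyone's range in both executions, and the other agents act
identically in both. Thus agent~$1$ follows the same path on $[0,\theta]$
and does not see the new vacancy $\q$. This contradicts maximality.

Now cover $[0,\theta]$ by at most $v\theta/\delta+1$ intervals of length
$\delta/v$. A target seen during one interval lies within
$\delta/2+r<3\delta/2$ of the position of agent~$1$ at the middle of that
interval. This leaves at most three values for each coordinate of the
target. Hence $n\leq3^d(v\theta/\delta+1)$, which is the stated bound.
\end{proof}

\section{The \etspa Algorithm}
\label{sec:etspa}

In this section we restate and analyze the algorithm of
\cite[Tables~I and~II]{SB07}. All agents compute the same tour of the
targets, whose length $L$ is within a fixed factor of the shortest. Number
the targets in tour order. The words \emph{before}, \emph{after} and
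\emph{between} refer to this cyclic order.

Initialization and motion are as in Section~\ref{sec:lower}. Each agent
keeps its own set of \emph{removed} targets (those of status $0$ in
\cite{SB07}), which starts empty and only grows. Let $\pv{i}$ and $\nx{i}$
be the first targets that agent $i$ has not removed, going backward and
forward from $\cu{i}$. If it has removed all the others, both equal
$\cu{i}$, reached after a full turn.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\small
\textbf{One round of \etspa for agent $i$.}\\[0.4ex]
Broadcast $\pv{i}$, $\cu{i}$, $\nx{i}$, the identifier $i$, and the
distance to the current target. For each agent $k$ that is heard, apply
these rules with the broadcast values.
\begin{itemize}
\item[(a)] Remove $\cu{k}$, the targets strictly between $\pv{k}$ and
$\cu{k}$, and those strictly between $\cu{k}$ and $\nx{k}$, but spare
$\cu{i}$.
\item[(b)] If $i$ loses a conflict to $k$, remove $\cu{i}$.
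\item[(c)] If $i$ wins a conflict against $k$, remove $\nx{i}$ and
$\nx{k}$, but spare $\cu{i}$.
\end{itemize}
Finally, if $\cu{i}$ has been removed, select the first target after it
that has not. If there is none, \emph{exit}: stop, hold no target, and
take no further part.
}}
\end{center}

In particular, an agent gives up its current target exactly when it loses
a conflict.

\subsection{Properties of \etspa}

We need two facts, which correspond to parts (i) and (iv) of
\cite[Lemma~5.2]{SB07}. The only delicate point is rule~(c), where the
winner anticipates the loser's choice, although the loser may be winning
another conflict in the same round. Choosing a lowest-ranked agent deals
with this.

\begin{lemma}[Removed targets are assigned]
\label{lem:props}
In every execution of \etspa:
\begin{enumerate}
\item an assigned target stays assigned;
\item at the end of each round, every target that some agent has removed
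is assigned.
\end{enumerate}
\end{lemma}
\begin{proof}
The highest-ranked holder of a target loses no conflict, which proves (i).

For (ii), consider the first round in which any agent removes a given
target $z$. By (i), it suffices to show that if $z$ is unassigned at the
start of this round, then some agent selects it in this round. Rules (a)
and (b) remove only targets that someone already held or had removed, so
they do not apply to $z$.

Let $i$ be the lowest-ranked agent that removes $z$. It does so by
rule~(c), on beating some agent $k$ over a target $c\neq z$, and
$z\in\{\nx{i},\nx{k}\}$. Agent $k$ removes $c$ by rule~(b). It has also
removed all targets strictly between $c$ and $z$: in earlier rounds if
$z=\nx{k}$, and by rule~(a) if $z=\nx{i}$. But $k$ ranks below $i$, so it
does not remove $z$. Hence $k$ selects $z$.
\end{proof}

\subsection{Correctness and time complexity of \etspa}

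We now prove correctness and the time bound together.

\begin{theorem}[Upper bound]
\label{thm:upper}
For all $r,v,\tm>0$, every execution of \etspa with a tour of length $L$
has completion time at most $(L+2D)/v+n\tm$.
\end{theorem}
\begin{proof}
Let $H=(L+D)/v+n\tm$. It suffices to show that every target is assigned at
time $H$. The $n$ agents then hold $n$ distinct targets, no further
conflict occurs, and all arrive within time $D/v$.

Suppose instead that some target is unassigned at time $H$. Rotate the
numbering so that it is target $n$, and consider only the period $[0,H]$.
By Lemma~\ref{lem:props}, no agent removes target $n$. So no agent exits,
and \emph{every change of current target increases its index}. Define the
deadlines
\[
T_1=\frac{D}{v},\qquad
T_{j+1}=T_j+\tm+\frac{\|\q_{j+1}-\q_j\|}{v},
\]
so that $T_j+\tm\leq H$ for $j\leq n$. An agent that selects target $j$ at
time $s$ and position $\p$ is \emph{due} there at time $s+\|\p-\q_j\|/v$.
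We prove by induction on $j$ that
\begin{itemize}
\item[(A)] every agent that selects $j$ is due there by $T_j$;
\item[(B)] from time $T_j+\tm$ on, at most one agent holds $j$.
\end{itemize}

For (A), an agent that selects $j$ initially is due by $D/v\leq T_j$.
Otherwise it comes from a target $h<j$, over which it loses a conflict at
some time $s$ and position $\p$. By (B) for $h$, we have $s\leq T_h+\tm$.
By (A) for $h$, the agent is either at $\q_h$ or on its way there and due
by $T_h$. In both cases $s+\|\p-\q_h\|/v\leq T_h+\tm$. The triangle
inequality now gives
\[
s+\frac{\|\p-\q_j\|}{v}\leq T_h+\tm+\frac{\|\q_h-\q_j\|}{v}\leq T_j.
\]

For (B), take a round in $(T_j,T_j+\tm]$. By (A), all agents that enter it
holding $j$ are at $\q_j$. They hear one another, so at most one keeps
$j$. By (A) again, no agent selects $j$ after time $T_j$. This completes
the induction.

At time $H$, therefore, the $n$ agents hold distinct targets, and none
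holds target $n$. This is impossible.
\end{proof}

The main result follows.

\begin{theorem}[Time complexity of \etspa]
\label{thm:main}
Fix $d\geq1$ and $r,v,\tm>0$, and let $\env=[0,\ell(n)]^d$. Then \etspa
solves the target assignment problem, and its time complexity is
$O(n^{(d-1)/d}\ell(n)+n)$. If $\ell(n)>rn^{1/d}$, then its time complexity
is $\Theta(n^{(d-1)/d}\ell(n))$, which is asymptotically optimal in the
assignment-based motion class.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:tour} gives $L\in O(n^{(d-1)/d}\ell)$, so the first claim
follows from Theorem~\ref{thm:upper}. If $\ell>rn^{1/d}$, then
$n<n^{(d-1)/d}\ell/r$ and the additive term is absorbed.
Theorem~\ref{thm:lower} gives the matching bound $\Omega(n^{(d-1)/d}\ell)$
for every algorithm in the class, including \etspa.
\end{proof}

Theorem~5.6 of \cite{SB07} is the special case in which $\tm<r/v$ and, for
the second part, $\ell(n)\geq(1+\epsilon)rn^{1/d}$.

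\begin{remark}[Other communication graphs]
Lemma~\ref{lem:props} and Theorem~\ref{thm:upper} use only that hearing is
symmetric and that agents at the same point hear each other. They
therefore hold for any undirected communication graph containing the
$r$-disk graph. This recovers the correctness result
\cite[Theorem~5.3]{SB07} for such graphs, together with a time bound.
\remend
\end{remark}

\section{Conclusions}

We have given a short proof of the Smith--Bullo bounds, without the
condition $\tm<r/v$ and without the margin $\epsilon$. While some target
is unassigned the tour behaves as a path, and each target on that path is
free of conflicts after a deadline fixed by its position. The lower bound
reduces to moving one agent in a worst placement. That bound concerns only
deterministic assignment-based motion with $\ell>rn^{1/d}$; for denser
environments we refer to \cite{SB09}. It would be interesting to know
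whether deadlines on targets also simplify the analysis when agents must
discover the targets by sensing.

\begin{thebibliography}{9}

\bibitem{Kuhn}
H.~W. Kuhn, ``The Hungarian method for the assignment problem,''
\emph{Naval Research Logistics Quarterly}, vol.~2, pp.~83--97, 1955.

\bibitem{SB07}
S.~L. Smith and F.~Bullo, ``Target assignment for robotic networks:
Asymptotic performance under limited communication,'' in \emph{Proc.
American Control Conference}, 2007. Statement numbers refer to
arXiv:cs/0703067.

\bibitem{SB09}
S.~L. Smith and F.~Bullo, ``Monotonic target assignment for robotic
networks,'' \emph{IEEE Trans. Automatic Control}, vol.~54,
pp.~2042--2057, 2009.

\bibitem{YCV}
J.~Yu, S.-J. Chung, and P.~G. Voulgaris, ``Target assignment in robotic
networks: Distance optimality guarantees and hierarchical strategies,''
\emph{IEEE Trans. Automatic Control}, vol.~60, 2015. arXiv:1308.3956.

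\bibitem{AM}
J.~Augustine and W.~K. Moses~Jr., ``Dispersion of mobile robots: A study
of memory-time trade-offs,'' in \emph{Proc. Int. Conf. on Distributed
Computing and Networking}, 2018. arXiv:1707.05629.

\bibitem{Riordan}
J.~Riordan, ``Ballots and trees,'' \emph{J. Combinatorial Theory},
vol.~6, pp.~408--411, 1969.

\bibitem{KW}
A.~G. Konheim and B.~Weiss, ``An occupancy discipline and applications,''
\emph{SIAM J. Applied Mathematics}, vol.~14, pp.~1266--1274, 1966.

\bibitem{Lynch}
N.~A. Lynch, \emph{Distributed Algorithms}. Morgan Kaufmann, 1996.

\bibitem{Few}
L.~Few, ``The shortest path and the shortest road through $n$ points,''
\emph{Mathematika}, vol.~2, pp.~141--144, 1955.

\end{thebibliography}

\end{document}
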